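# FAULT-ROBUST QMIX HAS A TRACTABLE, WELL-POSED BELLMAN BACKUP ONLY FOR EXPONENTIAL ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When up to $K$ of $N$ agents may fail, the robust Bellman backup of a QMIX network is a combinatorial optimization problem. Greedy search approximates it within $1-1/e$, but no fixed-point guarantee is known for the resulting operator. We determine when any polynomial-time approximation can have one, for every continuous nondecreasing activation that is bounded below. If the activation is a mixture of exponentials, there is a tractable $(1-1/e)$-approximate backup that is a contraction at every discount. For every other activation, including ELU, ReLU and softplus, the following holds unless $\mathrm{NP}\subseteq\mathrm{P/poly}$: at every discount $\gamma\in(0,1)$, every tractable constant-factor backup has two distinct fixed points in some MDP. The backup may read all network weights, and both fixed points are represented exactly. The proof combines a density theorem for monotone mixers with a local estimator built from strong PCPs. We also give a three-agent MDP in which the greedy backup has no fixed point.

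## 1 INTRODUCTION

A warehouse fleet should keep working when several of its robots stall at once. Anonymous (2026) trains for this requirement by placing a $K$-sparse fault adversary inside the Bellman backup of a factorized value function. That work shows that fault damage is submodular for the standard QMIX mixer, so greedy search recovers a $1-1/e$ fraction of the worst-case damage. The guarantee concerns a single backup. Its authors note that the contraction proof for the exact operator does not carry over to the greedy one.

Training applies the backup repeatedly, so this gap matters. If the Bellman equation has several solutions, the robust value being learned is not defined. One could hope to repair greedy search by smoothing it, randomizing it, or replacing it with a convex relaxation, perhaps with a worse constant or a smaller discount. We show that no such repair exists for standard QMIX, and that changing the activation provides one. The contributions are:

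- **An impossibility theorem at every discount.** For ELU, ReLU and softplus mixers, polynomial time, constant accuracy and uniqueness of the fixed point cannot hold together unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Section 3).
- **An exact boundary.** Among continuous nondecreasing activations that are bounded below, the exceptions are precisely the mixtures of exponentials. For these, the factor $1-1/e$ is attained by a contraction (Sections 3 and 4).
- **An unconditional failure of greedy search.** With three agents, the greedy backup can have no fixed point (Section 5).

## 2 RELATED WORK

**Robust value factorization.** VDN and QMIX combine per-agent utilities through an additive or monotone mixer (Sunehag et al., 2018; Rashid et al., 2020). Exact robust backups over rectangular ambiguity sets are contractions (Iyengar, 2005). Qu et al. (2026) combine factorization with transition uncertainty. Farhi (2026) treats budgeted loss of actions by enumeration, which takes polynomial time for a fixed budget. We use the fault model of Anonymous (2026), where the budget is part of the input.

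**Fixed points of modified backups.** A nonexpansive backup has a unique fixed point (Littman & Szepesvári, 1996). The Boltzmann backup can have several, and Asadi & Littman (2017) replace it with a nonexpansive one. Lee et al. (2026) study instability caused by gradient updates through the mixer. The obstruction proved here applies to every tractable replacement and involves no fitting error.

**Truthful submodular maximization.** The closest techniques come from mechanism design. Our positive result applies the bounded lottery of Dughmi (2011), an instance of convex rounding (Dughmi et al., 2011). Dughmi & Vondrák (2011) and Dobzinski & Vondrák (2012) amplify a small hardness gap along a chain of indistinguishable instances, and we follow that plan. Their bounds rest on the convexity that truthfulness imposes. We assume only a Lipschitz bound with an arbitrary constant, and our hard instances are explicit one-hidden-layer networks with a prescribed activation.

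## 3 THEORY: A DICHOTOMY FOR SPARSE-FAULT BACKUPS

This section states the main theorem and the three lemmas behind it. Appendix A contains the remaining proofs.

### 3.1 Approximate Backups

Each agent $i\in[N]$ has a finite action set containing `noop`. Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous, nondecreasing and bounded below. A *$\sigma$-network* $\theta$ lists the utilities and mixer weights at one state, and computes

$$Q_\theta(\boldsymbol a)=b+\sum_e w_e\,\sigma\Big(b_e+\sum_i W_{ie}Q_i(a_i)\Big),\qquad w_e,\,W_{ie}\ge0. \tag{1}$$

Let $v_\theta(S)$ be the maximum of $Q_\theta$ when the agents in $S$ must play `noop`. The damage is $g_\theta(S)=v_\theta(\emptyset)-v_\theta(S)$. The $K$-sparse Wasserstein set $\mathcal P_{\rho,K}$ consists of the laws on sets of size at most $K$ with $\mathbb E|S|\le\rho$. The exact backup is $v_\theta(\emptyset)-\mathcal D^\star(\theta)$, where

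$$\mathcal D^\star(\theta)=\max_{P\in\mathcal P_{\rho,K}}\mathbb E_{S\sim P}\,g_\theta(S).$$

**Definition 1 (Backups).** *A backup $\Lambda$ assigns a real number $\Lambda(\theta)$ to each $\sigma$-network and each $(K,\rho)$.*

- *It is **$\alpha$-accurate** if $\alpha\mathcal D^\star(\theta)\le v_\theta(\emptyset)-\Lambda(\theta)\le\mathcal D^\star(\theta)/\alpha$ for all inputs.*
- *It is **efficient** if, on rational inputs, a randomized algorithm computes it within $\varepsilon\|Q_\theta\|_\infty$ with probability $2/3$, in time polynomial in the input length and $1/\varepsilon$.*
- *It is **well-posed at $\gamma$** if, in every finite MDP with discount $\gamma$, all families of networks $(\theta_s)$ that satisfy*

$$Q_{\theta_s}(\boldsymbol a)=R(s,\boldsymbol a)+\gamma\sum_{s'\text{ nonterminal}}P_0(s'\mid s,\boldsymbol a)\,\Lambda(\theta_{s'}) \tag{2}$$

*compute the same action values.*

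These requirements are weak. The backup may overestimate or underestimate damage, and it need not produce a fault set. Well-posedness does not ask that a solution exist, and every contraction satisfies it. A bounded randomized target is covered by taking $\Lambda$ to be its mean.

### 3.2 Core Result: Only Exponential Mixers Are Tractable

Call $\sigma$ an *exponential mixture* if $\sigma(z)=c+\int_{(0,\infty)}e^{\lambda z}\,d\mu(\lambda)$ for a constant $c$ and a nonnegative measure $\mu$.

**Theorem 2 (Dichotomy).**

*(a) If $\sigma$ is an exponential mixture, there is a backup with*

$$(1-1/e)\,\mathcal D^\star(\theta)\le v_\theta(\emptyset)-\Lambda(\theta)\le\mathcal D^\star(\theta)$$

*whose Bellman operator is a $\gamma$-contraction for every $\gamma<1$. It is computable within $\varepsilon\|Q_\theta\|_\infty$ using $\mathrm{poly}(N,1/\varepsilon)$ mixer evaluations and arithmetic operations.*

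*(b) If $\sigma$ is not an exponential mixture, fix any $\alpha\in(0,1]$ and $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient $\alpha$-accurate backup is well-posed at $\gamma$. Uniqueness fails already with two actions per agent, one nonterminal state, and $\rho=K$.*

A nonconstant exponential mixture grows at least exponentially. ELU, ReLU and softplus therefore fall under (b), although greedy search is efficient and $(1-1/e)$-accurate for each of them.

### 3.3 Uniqueness Forces a Lipschitz Bound

In a *binary* network, each agent has one working action of utility $0$, and `noop` has utility $-1$. We identify a joint action with the set $S$ of agents playing `noop`, so that $Q_\theta=v_\theta$.

**Lemma 3 (One-sided Lipschitz bound).** *Let $\Lambda$ be well-posed at $\gamma$. If binary networks satisfy $v_{\theta'}(S)>v_\theta(S)$ for all $S$, then*

$$\Lambda(\theta')-\Lambda(\theta)<\|v_{\theta'}-v_\theta\|_\infty/\gamma. \tag{3}$$

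*Proof.* Suppose that (3) fails, and put

$$P(S)=\frac{v_{\theta'}(S)-v_\theta(S)}{\gamma\,(\Lambda(\theta')-\Lambda(\theta))}\in(0,1],\qquad R(S)=v_\theta(S)-\gamma P(S)\Lambda(\theta).$$

Take one nonterminal state. Action $S$ earns $R(S)$, returns to this state with probability $P(S)$, and terminates otherwise. Both $\theta$ and $\theta'$ solve (2). □

Two copies of this state that lead to each other give value iteration the periodic orbit $(\theta,\theta'),(\theta',\theta),\dots$. Theorem 2(b) thus also rules out a general convergence guarantee for value iteration.

### 3.4 Hiding a Small Increase in Damage

The proof of (b) raises the worst-case damage in many steps of relative size $\delta$. Each step is replaced by a computationally hidden change followed by a perturbation of size $O(\eta\delta)$, where $\eta$ is arbitrarily small. An efficient backup cannot detect the hidden change, and (3) limits its response to the perturbation. It therefore cannot follow the growth in damage.

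The first ingredient says that non-exponential mixers can carry arbitrary small perturbations. Fix a hidden bias $b_0$ with $\sigma(b_0)>\inf\sigma$, and let

$$\kappa(t)=\frac{\sigma(b_0-t)-\inf\sigma}{\sigma(b_0)-\inf\sigma},\qquad t\ge0.$$

Let $\mu_1,\dots,\mu_m$ be finitely supported measures on $\mathbb Q_{\ge0}$, each with some mass away from $0$. For $x\in\mathbb R_+^m$, let $Z_x$ be the sum of the points of a Poisson process with intensity $\sum_jx_j\mu_j$. Then $x\mapsto1-\mathbb E\kappa(Z_x)$ is the mean normalized damage of a hidden unit with random input weights. We call finite convex combinations of such functions *realizable*. Write $|x|=\sum_jx_j$.

**Lemma 4 (Arbitrary perturbations).** *If $\sigma$ is not an exponential mixture, there is a rational $b_0$ with the following property. Let $\Psi:\mathbb R_+^m\to\mathbb R$ be continuous and vanish at $0$ and at infinity, and let $\eta>0$. For all sufficiently small $\delta>0$, some realizable $\varphi$ satisfies*

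$$\Big|\varphi(x)-\frac{|x|}{1+|x|}-\delta\Psi(x)\Big|\le\eta\delta\qquad\text{for all }x.$$

For exponential mixtures every realizable function is concave, and the conclusion fails.

The second ingredient scores labels by their agreement with a proof that the scorer does not know. A *position* is a tuple $p\in[n]^k$, and a *label* is a string $z\in\{0,1\}^k$. A *table* $F$ assigns a distribution $F_p$ on labels to each position.

**Lemma 5 (Local scoring).** *For each $\eta\in(0,1)$ there are integers $k,M$ and a finite set $\mathcal O$ of functions from $(M+1)$-tuples of labels to $[0,1]$ such that the following holds. Given a Boolean formula $\Phi$, a polynomial-time sampler outputs a function $O\in\mathcal O$ and positions $p^0,\dots,p^M\in[n]^k$, where $n=n(\Phi)\le\mathrm{poly}(|\Phi|)$. Each $p^j$ is uniformly distributed. If $\Phi$ has at most one satisfying assignment, there is a score $\beta(p,z)\in[0,1]$ such that, for every table $F$ and independent answers $z^j\sim F_{p^j}$,*

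$$\mathbb E\,\big|O(z^0,\dots,z^M)-\beta(p^0,z^0)\big|\le\eta. \tag{4}$$

*If $\Phi$ is unsatisfiable, then $\beta\equiv0$. Otherwise every position has a label of score $1$, and $\beta$ is computable in polynomial time from the satisfying assignment.*

Appendix A.4 uses the perturbation of Lemma 4 to run the test of Lemma 5. Uniformly over all fault sets, the resulting network behaves as if each agent's influence had been multiplied by $1+\delta\beta$. It is constructed without knowing $\beta$.

## 4 METHOD: THE LOTTERY BACKUP

The backup in Theorem 2(a) optimizes exactly over a smaller ambiguity set that does not depend on the network. For a distribution $x$ on agents, let $P_{k,x}$ be the law of the set of agents seen in $k$ independent draws from $x$. Put $G_k(x)=\mathbb E_{S\sim P_{k,x}}\,g_\theta(S)$.

**Algorithm 1** Lottery backup

1. For $k=0,\dots,K$, compute $D_k=\max_xG_k(x)$.
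2. Maximize $\sum_kp_kD_k$ over distributions $p$ on $\{0,\dots,K\}$ with $\sum_kkp_k\le\rho$.
3. Return $v_\theta(\emptyset)$ minus this maximum.

Step 2 is the probability allocation of Anonymous (2026), and Step 1 replaces the greedy chain. For exponential mixtures each $G_k$ is concave, so Step 1 is a convex program (Appendix A.5).

The fixed point $Q^{\rm lot}$ can also be compared with the exact one, $Q^{\rm full}$. Let $Q^{\rm weak}$ be the exact robust value when each attack is cancelled with probability $1/e$. Then $Q^{\rm full}\le Q^{\rm lot}$. If $Q^{\rm lot}$ is representable by the mixer, then also $Q^{\rm lot}\le Q^{\rm weak}$.

## 5 AN EXAMPLE: GREEDY SEARCH WITHOUT A FIXED POINT

The instances behind Theorem 2(b) are large. The greedy backup fails on a small one.

**Proposition 6.** *For every $\gamma\in(0,1)$ there is an MDP with $N=3$ and $K=\rho=2$ in which (2) has no solution for the greedy backup, under any deterministic tie-breaking. Value iteration started at zero does not converge, although ELU networks represent all its iterates exactly.*

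*Proof.* Let $g_x(S)$ give agents $1,2,3$ the additive weights $x,10,10$, and subtract $2$ for each of the pairs $\{1,2\}$ and $\{1,3\}$ contained in $S$. For $x\ge8$, the function $-g_x$ is computed by a binary ELU network. Indeed, a unit with bias $0$, input weights $\ln2$ on a pair, and output weight $8$ has damage $4$ on either member and $6$ on both. Two such units leave the additive remainder $(x-8,6,6)$, which single-agent units supply.

Take one nonterminal state with reward $R(S)=-g_{10}(S)+1.9\gamma\,\mathbb I\{1\in S\}$. The process continues with probability $\mathbb I\{1\in S\}/10$. A successor value $V$ then produces the action values $-g_x$ with $x=10-\gamma(V+19)/10$. Rewards are nonpositive, so every solution and every iterate has $V\le0$ and hence $x>8$.

If $V>-19$, greedy search selects $\{2,3\}$ and returns $-20$. If $V<-19$, it selects agent $1$ first and returns $-18+\gamma(V+19)/10$. If $V=-19$, it returns $-18$ or $-20$. In every case the returned value differs from $V$ by at least $1$. □

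## 6 CONCLUSION

Convexity of the activation makes a single sparse-fault backup approximable. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, an approximation that also has a unique fixed point requires an exponential mixture. Reducing the discount or accepting a worse constant does not move this boundary.

The lower bound is a worst-case statement with very large, nonexplicit constants, and its instances have $K$ and the mixer width proportional to $N$. It does not predict failure on small benchmarks. It also leaves open activations that are unbounded below, such as leaky ReLU, and algorithms that remember fault sets from earlier iterations.

## AI DISCLOSURE

An AI system produced the results and the text of this paper. The proofs have not been machine-checked.

## A PROOFS

### A.1 Negative Convolution Powers

Write $[t]$ for the unit mass at $t$ and $\langle\kappa,\Delta\rangle=\int\kappa\,d\Delta$. Signed measures on $\mathbb Q_{\ge0}$ with finite total variation $\|\cdot\|$ form a Banach algebra under convolution, with unit $[0]$. Products, powers and exponentials of measures are taken in this algebra.

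**Lemma 7.** *If $\sigma$ is not an exponential mixture, there is a rational $b_0$ with $\sigma(b_0)>\inf\sigma$ such that, for every $k\ge1$, some finitely supported $\Delta$ has $\langle\kappa,\Delta^k\rangle<0$.*

The passage from squares to higher powers is related to the closure theorem of Ghasemi et al. (2014). We give a direct argument.

*Proof.* Let $\sigma_0=\sigma-\inf\sigma$. By Widder (1934), if $\sigma_0$ is continuous and every matrix $(\sigma_0(z_i+z_j))_{i,j}$ is positive semidefinite, then $\sigma_0(z)=\int_{\mathbb R}e^{\lambda z}d\mu(\lambda)$ for some $\mu\ge0$. Since $\sigma_0(-\infty)=0$, such a $\mu$ has no mass on $(-\infty,0]$, and $\sigma$ would be an exponential mixture.

Hence $\sum_{i,j}c_ic_j\sigma_0(z_i+z_j)<0$ for some $c_i$ and some $z_i$, which we may take rational by continuity. Put $b_0=2\max_iz_i$ and $f=\sum_ic_i[b_0/2-z_i]$. Then $\sigma_0(b_0)>0$ and $\langle\kappa,f^2\rangle<0$. Rescale $f$ so that $\|f\|<1$.

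Suppose that $\langle\kappa,\Delta^k\rangle\ge0$ for all finitely supported $\Delta$. As $\kappa$ is bounded, this extends to the whole algebra. The elements $f_\pm=([0]\pm f)/2$ have $k$-th roots by the binomial series, so each product $f_+^jf_-^{n-j}$ is a $k$-th power. The second moment of the binomial distribution gives the polynomial identity

$$\sum_{j=0}^n\binom nj\Big(\frac{2j}n-1\Big)^2f_+^jf_-^{n-j}=\Big(1-\frac1n\Big)f^2+\frac1n[0].$$

Pairing with $\kappa$ and letting $n\to\infty$ yields $\langle\kappa,f^2\rangle\ge0$, a contradiction. □

### A.2 Proof of Lemma 4 (Arbitrary Perturbations)

Take $b_0$ from Lemma 7 and write $s=|x|$. Let $\mathcal U$ be the closed convex hull in $C_0(\mathbb R_+^m)$ of the functions $u(x)=\mathbb E\kappa(Z_x)$. We may allow Poisson points at $\infty$, with $\kappa(\infty)=0$, because moving them to a large rational $d$ changes $u$ by at most $\kappa(d)$. In particular $\mathcal U$ contains $e^{-ts}$ for every $t>0$, and therefore contains

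$$\psi(x)=\frac1{1+s}=\int_0^\infty e^{-t}e^{-ts}\,dt.$$

**Step 1: a dual statement.** It suffices to show that $-\Psi$ lies in the closure of the convex cone $\{\lambda(u-\psi):\lambda>0,\ u\in\mathcal U\}$. Indeed, suppose $\|\lambda(u-\psi)+\Psi\|_\infty\le\eta/2$. For $\delta\le1/\lambda$, the function $\psi+\delta\lambda(u-\psi)$ belongs to $\mathcal U$. Approximating it within $\eta\delta/2$ by a finite convex combination, and subtracting from $1$, gives $\varphi$.

By the Hahn–Banach and Riesz theorems, it is enough to prove the following. If a finite signed measure $\Gamma$ on $\mathbb R_+^m$ satisfies $\int(u-\psi)\,d\Gamma\ge0$ for all $u\in\mathcal U$, then $\Gamma$ is supported at the origin. Every $u\in\mathcal U$ has $u(0)=1$, so we may remove any atom at the origin. We must then show $\Gamma=0$.

**Step 2: order zero.** The continuous function $t\mapsto\int e^{-ts}d\Gamma$ is at least $\int\psi\,d\Gamma$, which is its average under $e^{-t}dt$. It is therefore constant, and letting $t\to\infty$ shows that it is zero. Hence $\int u\,d\Gamma\ge0$ for all $u\in\mathcal U$, and the case $k=0$ of the following holds:

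$$\int(c\cdot x)^ke^{-ts}\,d\Gamma(x)=0\qquad\text{for all }c\in\mathbb R^m,\ t>0. \tag{5}$$

**Step 3: higher orders.** Assume (5) for all orders $j<k$. By uniqueness of the Laplace transform, $\int(c\cdot x)^je^{-ts}h(s)\,d\Gamma=0$ for these $j$ and every bounded continuous $h$.

Fix $c$, $t$, a finitely supported $\Delta$ with total mass $\bar\Delta$ and variation measure $|\Delta|$, and $\varepsilon>0$. For small $r>0$ the measures

$$\mu_i=(t-rc_i\bar\Delta)\,[\infty]+\varepsilon|\Delta|+rc_i\Delta,\qquad i=1,\dots,m,$$

are nonnegative. Let $P_s=e^{-s\varepsilon\|\Delta\|}\exp(s\varepsilon|\Delta|)$, which is a probability measure. The corresponding member of $\mathcal U$ is

$$u(x)=e^{-ts}\big\langle\kappa,\,P_s\exp(r(c\cdot x)\Delta)\big\rangle=\sum_{j\ge0}\frac{r^j}{j!}(c\cdot x)^je^{-ts}\langle\kappa,P_s\Delta^j\rangle.$$

With $C=\|c\|_\infty\|\Delta\|$, the terms with $j>k$ sum in absolute value to at most $(rCs)^{k+1}e^{(rC-t)s}$. This is $O(r^{k+1})$ uniformly in $x$. The terms with $j<k$ integrate to zero against $\Gamma$.

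Divide $\int u\,d\Gamma\ge0$ by $r^k$ and let $r\to0$. Then let $\varepsilon\to0$, so that $P_s\to[0]$ for each $s$. Dominated convergence gives

$$\langle\kappa,\Delta^k\rangle\int(c\cdot x)^ke^{-ts}\,d\Gamma\ge0.$$

The first factor is positive for $\Delta=[0]$ and negative for the $\Delta$ of Lemma 7. This proves (5) at order $k$.

**Step 4: conclusion.** Powers of linear forms span the polynomials. By (5), all derivatives of the analytic function $y\mapsto\int e^{-y\cdot x}d\Gamma(x)$ vanish at $y=(1,\dots,1)$. This function is thus zero on the positive orthant, and $\Gamma=0$. □

### A.3 Proof of Lemma 5 (Local Scoring)

We use the smooth and strong canonical PCP theorem of Paradise (2020), which builds on Dinur et al. (2019). It provides constants $q$ and $c>0$, a polynomial-time map from the satisfying assignments of $\Phi$ to *canonical proofs* in $\{0,1\}^n$ with $n\le\mathrm{poly}(|\Phi|)$, and a nonadaptive polynomial-time verifier with at most $q$ queries, such that:

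1. Canonical proofs are always accepted.
2. Every string is rejected with probability at least $c$ times its relative distance from the set of canonical proofs. The distance is $1$ if this set is empty.
3. All locations are queried with the same probability.

Pad the verifier to exactly $q$ queries with uniform dummy queries, and shuffle them. Each query is then uniform on $[n]$.

Let $\tau=\eta/8$. The integer $k\ge2$ is chosen at the end. Let $\mathrm{ramp}(y)$ be $\ln(1/y)/\ln k$ clipped to $[0,1]$. If $\Phi$ is uniquely satisfiable, let $\pi$ be its canonical proof, let $e(p,z)$ count the indices $j$ with $z_j\ne\pi(p_j)$, and set

$$\beta(p,z)=\mathrm{ramp}\Big(\frac{e(p,z)+1}k\Big).$$

The label that agrees with $\pi$ has score $1$. On this logarithmic scale, estimating $e+1$ within a constant factor determines $\beta$ up to a small additive error.

**The test.** The decoder below uses the soft acceptance rule of Impagliazzo & Wigderson (1997).

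1. Let $R=\lceil(2/\tau)\ln k\rceil$. Draw independent uniform positions $a^1,\dots,a^R$ and indices $j_1,\dots,j_R\in[k]$. A *guess* consists of a threshold $e_0\in\{0,\dots,k\}$ and labels $y^1,\dots,y^R$.
2. Each guess defines a randomized decoder. On input $u\in[n]$ and for each $r\le R$, it queries the table at $a^r$ with entry $j_r$ replaced by $u$. Let $e'$ count the disagreements between the answer and $y^r$ outside index $j_r$. The answer is kept with probability $\chi(e')=2^{-(e'-e_0)_+}$. The decoder returns bit $j_r$ of the first kept answer, or $0$ if none is kept.
3. For every guess, run the verifier repeatedly, answering its queries by independent decoder calls. Use enough runs that, with probability at least $1-\tau$, all rejection probabilities are estimated within $1/k$. Select a guess with the smallest estimate $\hat r$.
4. Query a fresh uniform position $p^0$, with answer $z^0$. Call the selected decoder once on each entry of $p^0$, and let $h$ be the fraction of results that differ from $z^0$. Output $\mathrm{ramp}(h+\hat r+1/k)$.

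The number of queries depends only on $\eta$ and $k$. The positions do not depend on the answers or on the selected guess, and each is uniform. Given the positions, the indices $j_r$ and the verifier's predicates, let $O$ be the output averaged over the keeping decisions. Only finitely many functions $O$ can occur. By Jensen's inequality it suffices to prove (4) before this averaging.

**One guess decodes well.** Suppose $\Phi$ is uniquely satisfiable. Let $e=e(p,z)$ for uniform $p$ and $z\sim F_p$. Consider the guess in which each $y^r$ is the correct label of $a^r$, and $e_0$ is the least integer with $\Pr(e\le e_0)\ge\tau$. Then $A:=\mathbb E\chi(e)\ge\tau$.

Average over Step 1. For fixed $u$, the $R$ trials are independent and identically distributed. Since $e'\le e$, each is kept with probability at least

$$A(u)=\frac1k\sum_jA_j(u),\qquad A_j(u)=\mathbb E[\chi(e)\mid p_j=u].$$

The entries of $p$ are independent, so $\sum_j\operatorname{Var}A_j\le\operatorname{Var}\chi(e)\le A$. Thus $\operatorname{Var}_uA(u)\le A/k$. By Chebyshev's inequality, $A(u)<A/2$ for at most a $4/(\tau k)$ fraction of inputs $u$.

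Let $B(u)$ be the probability that a trial is kept and its bit is wrong. Using $\chi(e-1)\le2\chi(e)$ and $(e-e_0)_+\chi(e)\le1$,

$$\mathbb E_uB(u)=\mathbb E\Big[\frac ek\chi(e-1)\Big]\le\frac{2(e_0A+1)}k.$$

When $A(u)\ge A/2$, the first kept bit is wrong with probability at most $2B(u)/A$, and nothing is kept with probability at most $(1-\tau/2)^R\le1/k$. The mean error on uniform $u$ is therefore at most

$$\frac4{\tau k}+\frac{4e_0}k+\frac4{\tau k}+\frac1k\le\frac{9(e_0+1)}{\tau k}.$$

By Markov's inequality, with probability at least $1-\tau$ over Step 1, this decoder has error at most $9(e_0+1)/(\tau^2k)$.

**The selected decoder estimates the score.** Independent calls to a decoder act like a random proof string with independent bits. Its error rate $\mathrm{err}$ and rejection probability $\mathrm{rej}$ therefore satisfy $c\cdot\mathrm{err}\le\mathrm{rej}\le q\cdot\mathrm{err}$. Put $d=e(p^0,z^0)/k$. Each of the following events fails with probability at most $\tau$:

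- The decoder above has the stated error.
- All estimates in Step 3 are accurate.
- $d\ge e_0/k$, by the minimality of $e_0$.
- The fraction of wrong calls in Step 4 is at most $1/\tau$ times the selected decoder's error, by Markov's inequality.

When all four hold,

$$\hat r\le\frac{9q}{\tau^2}\Big(d+\frac1k\Big)+\frac1k,\qquad|h-d|\le\frac{\hat r+1/k}{c\tau}.$$

It follows that $h+\hat r+1/k$ and $d+1/k$ are within a factor $C=C(\tau,q,c)$ of each other, where $C$ does not depend on $k$. The left side of (4) is then at most $4\tau+\ln C/\ln k$.

If $\Phi$ is unsatisfiable, accurate estimates give $\hat r+1/k\ge c$. The mean output is then at most $\tau+\ln(1/c)/\ln k$. For large $k$, both bounds are at most $\eta$. □

### A.4 Proof of Theorem 2(b) (Hardness)

Suppose that $\Lambda$ is efficient, $\alpha$-accurate and well-posed at $\gamma$. We construct polynomial-size circuits that distinguish uniquely satisfiable formulas from unsatisfiable ones. By Valiant & Vazirani (1986), this implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.

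**Step 1: constants and pools.** Put

$$r_0=\frac{\alpha^2}{16},\qquad H=2\ln(1/r_0)+1,\qquad\eta=\frac{\alpha^2\gamma}{200H},\qquad J=\lceil4/\eta\rceil,$$

and take $k,M,\mathcal O$ from Lemma 5. A *pool* for a formula consists of a sample $(O,p^0,\dots,p^M)$ and an independent uniform $\omega\in\{2^{-1}/M,\dots,2^{-J}/M\}$. Set $\omega_0=1-M\omega$ and $\omega_j=\omega$ for $j\ge1$. The pool gives position $p$ the weight $w(p)=\sum_j\omega_j\mathbb I\{p^j=p\}$, so

$$\sum_pw(p)=1,\qquad\mathbb E\,w(p)=n^{-k}. \tag{6}$$

For a nonnegative vector $x=(x_{j,z})$ indexed by $0\le j\le M$ and labels $z$, define

$$\Psi_{O,\omega}(x)=\frac1{(1+|x|)^2}\sum_zx_{0,z}\,\mathbb E\,O(z,z^1,\dots,z^M),$$

where the $z^j$ are independent and $\Pr(z^j=z')$ is proportional to $x_{j,z'}/\omega+2^{-k}$. This function is continuous and vanishes at $0$ and at infinity.

There are finitely many pairs $(O,\omega)$. Choose one $\delta\le\eta$ for which Lemma 4 applies to all of them, and call the resulting realizable functions $\varphi_{O,\omega}$. Put

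$$L=\lceil2\ln(1/r_0)/\delta\rceil,\qquad\xi=\eta\delta.$$

Then $r_0(1+\delta)^L\ge1$ and $L\xi\le H\eta$. None of these constants depends on a formula.

**Step 2: a chain of damage functions.** Let $\Phi_1,\dots,\Phi_L$ each have at most one satisfying assignment, with scores $\beta_1,\dots,\beta_L$. An agent is a sequence $i=((p_1,z_1),\dots,(p_L,z_L))$ with one position and one label for each formula. Let $K=\rho=\prod_\ell n(\Phi_\ell)^k$. Then $N=2^{kL}K$ is polynomial in the formula lengths.

Draw one pool for each formula independently, with weights $w_1,\dots,w_L$. For $0\le\ell\le L$, define

$$r_i^{(\ell)}=r_0\prod_{m\le\ell}\big(1+\delta\beta_m(p_m,z_m)\big),\qquad s_\ell(S)=\sum_{i\in S}r_i^{(\ell)}\prod_{m=1}^Lw_m(p_m),$$

$$g_\ell(S)=\mathbb E\,\frac{s_\ell(S)}{1+s_\ell(S)}.$$

By (6), $g_0(S)\le\mathbb E\,s_0(S)=r_0|S|/K$. If all formulas are satisfiable, fix a label of score $1$ for each position, and let $S^\star$ be the $K$ agents that use only these labels. Then $s_L(S^\star)=r_0(1+\delta)^L\ge1$. In that case

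$$\max_{|S|\le K}g_0(S)\le r_0,\qquad\max_{|S|\le K}g_L(S)\ge\tfrac12. \tag{7}$$

**Step 3: simulating one link.** Fix $\ell\ge1$ and $S$. Condition on all pools except the $\ell$-th, and put

$$f(p,z)=\sum_{i\in S:\ (p_\ell,z_\ell)=(p,z)}r_i^{(\ell-1)}\prod_{m\ne\ell}w_m(p_m),\qquad f(p)=\sum_zf(p,z).$$

Using the $\ell$-th pool, set $x_{j,z}=\omega_jf(p^j,z)$. Define $\tilde g_\ell(S)=\mathbb E\,\varphi_{O,\omega}(x)$, with the expectation over all pools. Neither $\tilde g_\ell$ nor $g_{\ell-1}$ involves $\beta_\ell$. We claim that

$$\|\tilde g_\ell-g_\ell\|_\infty\le4\xi. \tag{8}$$

We have $s_{\ell-1}(S)=|x|$ and $s_\ell(S)=|x|+\delta y$, where $y=\sum_{j,z}x_{j,z}\beta_\ell(p^j,z)$ lies in $[0,|x|]$. A direct calculation gives

$$\Big|\frac{s_\ell(S)}{1+s_\ell(S)}-\frac{|x|}{1+|x|}-\frac{\delta y}{(1+|x|)^2}\Big|\le\delta^2\le\xi.$$

Lemma 4 contributes another error $\xi$. It therefore suffices to show that

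$$\mathbb E\,\Big|\frac y{(1+|x|)^2}-\Psi_{O,\omega}(x)\Big|\le2\eta. \tag{9}$$

First consider the terms of $y$ with $j\ge1$. They contribute at most $\omega U/(1+\omega U)^2\le\min\{\omega U,1/(\omega U)\}$, where $U=\sum_{j\ge1}f(p^j)$ is independent of $\omega$. Summed over the $J$ dyadic values of $\omega$, this is at most $4$. Its mean is thus at most $4/J\le\eta$.

For the terms with $j=0$, use the table $F_p(z)=(f(p,z)+2^{-k})/(f(p)+1)$, which does not depend on the $\ell$-th pool. The labels $z^j$ in the definition of $\Psi_{O,\omega}$ have exactly the laws $F_{p^j}$. Moreover,

$$\frac{x_{0,z}}{(1+|x|)^2}\le\frac{\omega_0f(p^0,z)}{1+\omega_0f(p^0)}\le F_{p^0}(z).$$

The remaining contribution to (9) is therefore at most

$$\mathbb E\sum_zF_{p^0}(z)\,\big|\beta_\ell(p^0,z)-O(z,z^1,\dots,z^M)\big|,$$

which is at most $\eta$ by (4). This proves (8). Note that $g_\ell=g_{\ell-1}$ when $\Phi_\ell$ is unsatisfiable.

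**Step 4: explicit networks.** Say that a binary network with rational parameters *represents* $(g,t)$ if $\|v_\theta-(t-g)\|_\infty\le\xi$. For any fixed $t$, representations of $(\tilde g_\ell,t)$ and $(g_{\ell-1},t)$ can be sampled in polynomial time with success probability $0.99$. The sampler needs the formulas and the assignments of $\Phi_1,\dots,\Phi_{\ell-1}$ only.

To see this, draw the pools and one component $(\mu_{j,z})$ of the convex combination $\varphi_{O,\omega}$. Each $x_{j,z}$ has the form $\sum_{i\in S}c_{i,j,z}$ with known, bounded, nonnegative coefficients. Independently for each agent, let $W_i$ be the sum of the points of a Poisson process with intensity $\sum_{j,z}c_{i,j,z}\mu_{j,z}$. By superposition,

$$\tilde g_\ell(S)=\mathbb E\Big[1-\kappa\Big(\sum_{i\in S}W_i\Big)\Big]\qquad\text{for every }S.$$

The bracket lies in $[0,1]$. It is the damage of a hidden unit with bias $b_0$, input weights $W_i$, and output weight $1/(\sigma(b_0)-\inf\sigma)$. By Hoeffding's inequality and a union bound over the $2^N$ sets, an average of $O(N/\xi^2)$ independent units is uniformly within $\xi/4$ of $\tilde g_\ell$ with probability $0.999$. Choosing a rational output scale and output bias costs another $\xi/4$. The finitely many real constants are supplied as advice to polynomial precision, which makes the sampling error negligible in total variation.

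For $g_0,\dots,g_L$, use in place of $\varphi_{O,\omega}$ a realizable function within $\xi/2$ of $|x|/(1+|x|)$. Lemma 4 with $\Psi=0$ provides one.

Suppose that $\theta$ represents $(g,t)$, that $\theta'$ represents $(g',t+7\xi)$, and that $\|g-g'\|_\infty\le4\xi$. Then $\xi\le v_{\theta'}-v_\theta\le13\xi$, and Lemma 3 gives

$$\Lambda(\theta')-\Lambda(\theta)<13\xi/\gamma. \tag{10}$$

This is the only use of well-posedness.

**Step 5: some link detects satisfiability.** Let $t_\ell=14(L-\ell)\xi$. A *level-$\ell$ pair* consists of a representation $\tilde\theta_\ell$ of $(\tilde g_\ell,t_\ell+7\xi)$ and a representation $\theta_{\ell-1}$ of $(g_{\ell-1},t_{\ell-1})$. Its *gap* is $\Lambda(\theta_{\ell-1})-\Lambda(\tilde\theta_\ell)$.

If $\Phi_\ell$ is unsatisfiable, then (8) and (10) show that every level-$\ell$ pair has gap below $13\xi/\gamma$.

Call level $\ell$ *decisive* if every level-$\ell$ pair has gap at least $16\xi/\gamma$. We claim that some level is decisive whenever all $L$ formulas are uniquely satisfiable. Otherwise, choose at each level a pair with gap below $16\xi/\gamma$, and let $\theta_L$ represent $(g_L,0)$. By (8) and (10), $\Lambda(\tilde\theta_\ell)-\Lambda(\theta_\ell)<13\xi/\gamma$ for every $\ell$. Summing along the chain gives

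$$\Lambda(\theta_0)-\Lambda(\theta_L)<29L\xi/\gamma\le29H\eta/\gamma<\alpha/4.$$

On the other hand, the damage of a representation of $(g,t)$ is within $2\xi$ of $g$. Accuracy and (7) give

$$\Lambda(\theta_L)\le\xi-\alpha\big(\tfrac12-2\xi\big),\qquad\Lambda(\theta_0)\ge-\xi-\frac{r_0+2\xi}\alpha.$$

Since $\xi\le\alpha^2/200$, the difference is at least $7\alpha/16-6\xi/\alpha>\alpha/4$. This contradiction proves the claim.

**Step 6: the circuits.** We use a covering argument of the kind in Fortnow & Santhanam (2011). Let $Y$ be a nonempty set of uniquely satisfiable formulas of bit length $\nu$. Every tuple in $Y^L$ has a decisive level. By averaging, there are a level $\ell$ and a choice of the other $L-1$ formulas such that $\ell$ is decisive for at least a $1/L$ fraction of the choices $\Phi_\ell\in Y$. Record this level, these formulas and their assignments, and remove the covered formulas from $Y$. Starting from all uniquely satisfiable formulas of length $\nu$, at most $O(L\nu)$ records cover them all. These records are the advice.

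On input $\Phi$, insert it into each record at the recorded level. Sample a pair by Step 4, and estimate its gap within $\xi$. This takes polynomial time because $\Lambda$ is efficient, the network values are bounded, and $\xi$ is constant. Repeat $O(\nu)$ times for each record, and accept if some record has a median estimate above $14\xi/\gamma$.

By Step 5, with high probability this accepts a uniquely satisfiable input and rejects an unsatisfiable one. Amplifying and fixing the random bits gives the circuits. □

### A.5 Proof of Theorem 2(a) (The Lottery Backup)

**Contraction.** Algorithm 1 returns $\min_{P\in\mathcal L}\mathbb E_P\,v_\theta(S)$, where $\mathcal L$ consists of the mixtures $\sum_kp_kP_{k,x^{(k)}}$ with $\sum_kkp_k\le\rho$. This formula makes sense for any table of action values. The set $\mathcal L$ is fixed and contained in $\mathcal P_{\rho,K}$. Maxima, averages and minima over fixed sets are monotone and nonexpansive. The Bellman operator is therefore a monotone $\gamma$-contraction, and the reported damage is at most $\mathcal D^\star$.

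**Coverage form.** Consider a hidden unit with nominal preactivation $z$. A fault at agent $i$ lowers it by some $d_i\ge0$, so the unit's damage is proportional to

$$\int e^{\lambda z}\Big(1-\prod_{i\in S}e^{-\lambda d_i}\Big)d\mu(\lambda).$$

The bracket is the probability that $S$ meets a random set containing each $i$ independently with probability $1-e^{-\lambda d_i}$. Hence $g_\theta(S)=\sum_Tc_T\,\mathbb I\{S\cap T\ne\emptyset\}$ with $c_T\ge0$. As in Dughmi (2011),

$$G_k(x)=\sum_Tc_T\Big(1-\big(1-\textstyle\sum_{i\in T}x_i\big)^k\Big),$$

which is concave on the simplex.

**Accuracy.** If $x$ is uniform on a set $S$ of size $k\ge1$, every $T$ meeting $S$ has $\sum_{i\in T}x_i\ge1/k$. Thus $D_k\ge(1-1/e)\max_{|S|=k}g_\theta(S)$. In Step 2 of Algorithm 1, take $p_k$ to be the probability of $|S|=k$ under a worst-case law. The resulting damage is at least $(1-1/e)\mathcal D^\star$.

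**Computation.** Write $G_k(x)=\sum_{i_1,\dots,i_k}x_{i_1}\cdots x_{i_k}\,g_\theta(\{i_1,\dots,i_k\})$. For $S\sim P_{k-1,x}$, the vector $\big(k\,g_\theta(S\cup\{i\})\big)_i$ is an unbiased gradient estimate. It costs $O(N)$ mixer evaluations and has norm at most $2k\sqrt N\|Q_\theta\|_\infty$. After $n$ steps, averaged projected stochastic gradient ascent has expected error $O(k\sqrt{N/n}\,\|Q_\theta\|_\infty)$ (Nemirovski et al., 2009). Markov's inequality and sampling at the final point then give all $D_k$ within $\varepsilon\|Q_\theta\|_\infty$, with probability $2/3$, at cost $\mathrm{poly}(N,1/\varepsilon)$. Step 2 does not increase this error. □

**Fixed-point comparison.** The inclusion $\mathcal L\subseteq\mathcal P_{\rho,K}$ and monotonicity give $Q^{\rm full}\le Q^{\rm lot}$. The weakened adversary of Section 4 has the backup $v(\emptyset)-(1-1/e)\mathcal D^\star$, whose operator $\mathcal T_{\rm weak}$ is also a monotone contraction. If $Q^{\rm lot}$ is representable, accuracy gives $Q^{\rm lot}\le\mathcal T_{\rm weak}Q^{\rm lot}$. Iterating this inequality yields $Q^{\rm lot}\le Q^{\rm weak}$.
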